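# Polylogarithmically Competitive Token Passing for On-Line Multi-Robot Trajectory Planning on Valid Roadmaps of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study identical robots that receive relocation tasks on-line and plan one at a time. Each robot fixes its whole trajectory when its task is issued and never revises it. Such token passing is known to be complete in valid infrastructures. We show that it can also be nearly time-optimal. For valid roadmaps with $N$ vertices and bounded degree, and for tasks with vacant destinations, we give a deterministic polynomial-time method whose makespan is within a factor $O(\log^{10}N)$ of that of a central planner who knows all tasks in advance. This planner may not use endpoints as shortcuts, which is no restriction when endpoints are dead ends. For tasks issued together, the same factor holds for the $k$-th arrival for every $k$, and hence for the sum of arrival times. The method rests on a timetable computed from the roadmap alone. We also prove that every token-passing method, even a randomized one, loses a factor $\Omega(\log N)$ in the worst case.

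## Introduction

Picture a warehouse whose aisles are just wide enough for one robot. Orders arrive at unpredictable times, and each sends a parked robot to another bay. The operator would like that robot to reserve a trajectory by itself, without disturbing any reservation already made. How much time is lost compared with a central planner who knows every order beforehand?

Čáp, Vokřínek, and Kleiner (2015) showed that nothing is lost in terms of completeness if the infrastructure is *valid*, meaning that parked robots never disconnect two other endpoints. In their method COBRA, the robot holding a token takes the fastest trajectory that avoids the earlier ones. With $n$ robots, a task then lasts at most $n$ times the longest single trip. Ma et al. (2017) extended the scheme to pickup and delivery.

Much less is known about its quality. For $m$ agents that appear at their starts and vanish at their goals, Ma (2021) proved an $O(m)$ competitive ratio. He also proved a matching lower bound, already on a line, for all "rational" methods that do not reroute, including best response. This bound does not cover methods that delay robots on purpose. Agarwal et al. (2023) obtained a constant on-line ratio for discs with free room around their endpoints, but for distance rather than time. Constant-factor bounds on time are known for central planning on obstacle-free grids (Demaine et al. 2019). On general graphs, Bentert et al. (2026) study the parameterized complexity of beating sequential execution. We know of no published sublinear competitive ratio in time for token passing on general bounded-degree roadmaps.

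Packet routing suggests what one could hope for. Paths with congestion $C$ and length $D$ can be scheduled in time $O(C+D)$ (Leighton, Maggs, and Rao 1994). Buffers can be emulated by connected regions of the network at polylogarithmic cost (Busch, Magdon-Ismail, and Mavronicolas 2007). But packets can pass each other on a link, whereas one robot closes a whole aisle to oncoming traffic.

Our main contribution is the Timetable Reservation Method (TRAM). On valid roadmaps of bounded degree with vacant destinations, it is $O(\log^{10}N)$-competitive in makespan against planners that take no shortcuts through endpoints (Theorem 16). Together with a lower bound (Theorem 18), this shows that the best ratio achievable by token passing in this setting is $\log^{\Theta(1)}N$. The main step is to make single-lane roads carry two-way traffic under a fixed schedule that does not depend on the tasks (Theorem 15).

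Several tools are borrowed. Exponential prices come from Awerbuch, Azar, and Plotkin (1993), and batching from Shmoys, Wein, and Williamson (1995). Random delays and the use of regions as buffers come from the packet-routing papers above. Our pattern of swaps at doubling scales is modeled on the tape simulation of Hennie and Stearns (1966).

## Problem Statement

A *roadmap* is an undirected graph $G$ with $N$ vertices and degrees at most $\Delta$, where $\Delta\ge3$, together with a set $E$ of vertices called *endpoints*. The graph $H=G-E$ is the *road*. A *route* is a path between two endpoints that contains no other endpoint. The roadmap is *valid* if any two endpoints have a route, and we assume this throughout.

In each time step a robot waits or moves along an edge. Two robots collide if they share a vertex or exchange places. A robot without a task rests on an endpoint.

A task $s\to g$ is issued at an integer time to an idle robot standing on $s$. We require the endpoint $g$ to be *vacant*: at that time it is neither occupied nor the destination of an unfinished task. This is slightly stronger than COBRA's requirement, which allows the occupant of $g$ to be about to leave. Simultaneous tasks are presented in an arbitrary order.

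A *token-passing method* must fix the entire trajectory for a task when the task is presented. It knows only the roadmap and the earlier tasks with their trajectories. Planning time is not counted as travel time.

We compare such methods with *legal* joint plans. These are collision-free plans in which a robot executing a task leaves every intermediate endpoint by the edge through which it entered. Endpoints may thus serve as refuges but not as shortcuts. Some such rule is needed, because token passing cannot move an idle robot off a shortcut. If all endpoints have degree one, every collision-free plan is legal.

### Notation

Let $S$ be a set of tasks with distinct starts. We write $\mathrm{OPT}_k(S)$ for the least time in which a legal plan can complete $k$ of them, all other robots being removed. We put $\mathrm{OPT}(S)=\mathrm{OPT}_{|S|}(S)$. Logarithms are binary, and $\tilde O$ hides factors polynomial in $\Delta\log N$.

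**Definition 1.** A set of tasks is *$T$-routable* if its tasks have routes of at most $T$ edges such that each road vertex lies on at most $T$ of these routes.

**Proposition 2.** *A set of tasks of distinct robots that a legal plan completes by time $T$ is $T$-routable.*

*Proof.* Delete the visits to intermediate endpoints from each walk and erase its loops. This leaves routes of at most $T$ edges. Each road vertex holds at most one robot at each of the times $1,\dots,T$. ∎

## TRAM – General Scheme

Under TRAM, robots book seats in a timetable known to all of them. Fix an integer $M$ and put $K=\lfloor\log M\rfloor+1$. A *trip* is an ordered pair of road vertices.

**Definition 3.** A *timetable* of duration $\tau$ consists of *cars* with $K$ *seats* each and, for every trip, a possibly empty family of *itineraries*. Each itinerary uses a set of cars. An itinerary for $(a,b)$, together with one seat in each of its cars, determines a motion in $H$ that appears at $a$ and disappears at $b$ within the times $1,\dots,\tau-1$. Motions that share no seat must be collision-free.

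The timetable *carries* a list of trips if each trip can be given a random itinerary so that every car is used at most once in expectation.

Timetables can be concatenated, and timetables on disjoint vertex sets can run in parallel. An itinerary for a task $s\to g$ is an itinerary for any trip from a neighbor of $s$ to a neighbor of $g$. The robot appears by stepping off $s$ and disappears by stepping onto $g$.

**Definition 4.** A family of timetables $U_T$, indexed by the powers of two $T<2N$, is *$\lambda$-universal* if each $U_T$

- has duration $\lambda T$ and at most $M$ cars, and
- carries every list of trips that can be joined by paths in $H$ of at most $T$ vertices, with at most $T$ paths through any vertex.

Given such a family, put $q=\lfloor\log N\rfloor+1$. The *program* consists of $q$ copies of $U_1$, followed by $q$ copies of $U_2$, then of $U_4$, and so on. Tasks are grouped into *batches*, each with its own run of the program.

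The token holds the start time $t_0$ of the latest batch, the seats booked in that batch, and the latest committed arrival time $F$. Initially $t_0=-1$ and $F=0$. If $n_c$ seats of car $c$ are booked, the *price* of an itinerary is the sum of $2^{n_c}$ over its cars.

> **Algorithm 1: TRAM, on task $s\to g$ issued at time $t$**
>
> 1. Acquire the token.
> 2. If $t>t_0$, open a new batch with no booked seats and start time $t_0\leftarrow\max(t,F)$.
> 3. If $s$ and $g$ are adjacent, commit to crossing this edge between times $t_0$ and $t_0+1$.
> 4. Otherwise, find the first copy in the program that has an itinerary of price at most $M$. Book a free seat in each of its cars and commit to the resulting trajectory.
> 5. Update $F$ and release the token.

A batch only fixes when its robots begin to move. Each trajectory is final before the next task is seen.

### Theoretical Analysis

Put $\alpha=4q\lambda$.

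**Proposition 5.** *Step 4 always succeeds. If $k$ tasks of a batch $S$ form a $T$-routable set, then at least $k$ tasks of $S$ are completed by time $t_0+\alpha T$.*

*Proof.* A car in an itinerary of price at most $M$ has $n_c\le K-1$, so it has a free seat.

Let $S^*$ be the routable set, and let $T'$ be the least power of two with $T'\ge\min(T,N)$. Routes are simple paths and $|S|\le N$, so $S^*$ is $T'$-routable.

Consider one copy of $U_{T'}$. Suppose that $x$ tasks reach it in step 4, that it accepts $A$ of them, and that it rejects $R$ tasks of $S^*$. The sum $\Psi=\sum_c2^{n_c}$ over its cars is initially at most $M$. Each acceptance increases $\Psi$ by the price paid, so finally $\Psi\le M(A+1)$.

Prices never fall. Hence every itinerary of a rejected task has final price above $M$. The copy carries the $R$ rejected tasks of $S^*$, and the expected final prices of their random itineraries sum to at most $\Psi$. Thus $RM<M(A+1)$, that is, $R\le A$.

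Put $w=|S|-k$. The number $x'=x-A$ of tasks passed to the next copy satisfies $x'\le w+R\le w+x-x'$. Therefore
$$x'-w\le (x-w)/2 .$$
Since $2^q>N$, at most $w$ tasks remain after the $q$ copies of $U_{T'}$. These copies end by time $t_0+2q\lambda T'\le t_0+\alpha T$.

By validity, the whole batch is $N$-routable. Taking $k=|S|$ shows that no task is rejected by all copies. ∎

**Theorem 6.** *With a $\lambda$-universal family, TRAM completes all tasks without collision. Moreover:*

*(a) If all tasks $S$ are issued at time $0$, the $k$-th arrival occurs by time $\alpha\,\mathrm{OPT}_k(S)$, for every $k$.*

*(b) A task issued at time $t$ is completed by time $t+2\alpha\max_{t'\le t}\mathrm{OPT}(W(t'))$. Here $W(t')$ is the set of issued tasks whose robots have not yet departed at time $t'$.*

*(c) On a finite stream of tasks, the makespan is at most $(2\alpha+1)T^*$. Here $T^*$ is the least makespan of a legal plan for the stream that starts no task before it is issued.*

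*(d) If the tasks issued in every time interval of length $\alpha T$ are $T$-routable, each task is completed within time $2\alpha T$ of being issued.*

*Proof.* Robots of one batch share no seat, and a batch starts only when the previous one has ended. By vacancy, no endpoint is ever occupied or claimed by two robots. Hence there are no collisions. Part (a) follows from Propositions 2 and 5.

Now fix a task issued at time $t$. Let $S'$ consist of the tasks of its batch up to and including this one, and let $S^-$ be the previous batch. Suppose that both sets are $T$-routable. Applying Proposition 5 to the stream truncated after this task shows that the task ends by time $t_0+\alpha T$. Either $t_0=t$, or $t_0$ is the last arrival of $S^-$, which started before $t$. So the task ends by time $t+2\alpha T$.

For (b), both $S'$ and $S^-$ lie in sets $W(t')$ with $t'\le t$. For (c), both are $T^*$-routable and $t\le T^*$. For (d), every batch is $T$-routable by induction. Indeed, its tasks are issued either at a single instant or during the run of the previous batch, which lasts at most $\alpha T$. ∎

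## TRAM with a Universal Timetable

We now construct a universal family with $\lambda=\tilde O(1)$. We first reduce the road to trees and to subdivisions of 3-edge-connected graphs. In the latter, the corridors can borrow shunting space beyond their ends at every scale, with little mutual interference. This space lets a corridor accept and deliver robots at both ends in every round.

### Trains and Forests

We use the following result of Yu and LaValle (2012, Theorem 8). Given two disjoint sets of $k$ vertices in a connected graph of diameter $D$, one can move $k$ interchangeable robots from the first set to the second, without collision, in at most $k+D-1$ steps. The motion is computable in polynomial time. For overlapping sets we apply the result twice, through a third set disjoint from both. Our graphs will always have more than $3k$ vertices. We call such a motion a *rearrangement*.

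For labeled objects we use trains. Cut a tree in $H$ with $h$ vertices at an edge, and root both sides at this edge. A *train* moves objects $1,\dots,k$ from vertices $x_i$ on one side to vertices $y_i$ on the other. Object $i$ travels without stopping and crosses the edge in step $h+i$. The train takes at most $k+2h$ steps.

**Lemma 7.** *Moving objects of a train do not collide. The objects may also rest at distinct vertices $x_i$ before departure, if no $x_j$ with $j>i$ is an ancestor of $x_i$. They may rest at distinct vertices $y_i$ after arrival, if no $y_j$ with $j<i$ is an ancestor of $y_i$.*

*Proof.* Each edge is used in one direction. On the first side, time plus depth is constant for each moving object and increases with its index. The same holds for time minus depth on the second side. So moving objects never meet. If $x_j$ lies on the path of another object $i$, then $j<i$, and $j$ has left before $i$ arrives. The claim about the $y_i$ is symmetric. ∎

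**Lemma 8.** *For every forest in $H$ and all $C,D$, there is a timetable on the forest of duration $O(\Delta^2(KC+D)\log N)$ with at most $\Delta^2NC$ cars. It carries every list of trips whose forest paths have at most $D$ vertices, with at most $C$ paths through any vertex.*

*Proof.* Remove a centroid from each tree and recurse on the remaining subtrees. This takes at most $q$ levels. Every path lies in the subtree of its first removed vertex $z$. It reaches $z$ from its $i$-th neighbor and leaves to its $j$-th neighbor, for distinct $i,j\le\Delta$. If the path starts or ends at $z$, choose the missing indices arbitrarily, keeping them distinct.

Reserve $KC+2D+2$ steps for each level and each pair $(i,j)$. At every centroid of that level, the $KC$ middle time points are the seats, grouped into $C$ cars. A robot travels without stopping and passes the centroid at the time given by its seat. These motions are collision-free as in Lemma 7. Choosing a car uniformly gives expected use at most one. ∎

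### Blocks and Cores

Put $B=600K$. Partition each component of $H$ into connected *blocks* with between $B$ and $(\Delta+1)B$ vertices. To do so, repeatedly cut a minimal subtree with at least $B$ vertices from a rooted spanning tree, and join the final remainder to an adjacent block. A component with fewer than $B$ vertices forms a single block.

Let $\beta$ be the largest block size. Let $\Gamma$ be the simple graph of adjacent blocks, and let $d=\Delta\beta$, which bounds its degrees. Fix a spanning tree in each block and an edge of $H$ for each edge of $\Gamma$. Every tree in $\Gamma$ then *lifts* to a tree in $H$.

Fix $T$ and a list of trips as in Definition 4. The list will be used only in the analysis. Project each path to $\Gamma$ and erase loops. The resulting *traces* have at most $T$ blocks, and at most $\beta T$ of them contain any given block.

Let $\Gamma'$ be a connected induced subgraph of $\Gamma$. Two of its blocks are in the same *class* if no set of at most two edges of $\Gamma'$ separates them.

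**Lemma 9.** *(i) For each class $J$, every component of $\Gamma'-J$ has at most two edges to $J$. (ii) There are at most three classes whose removal leaves components with at most $|\Gamma'|/2$ blocks each.*

*Proof.* (i) Suppose that a component has three such edges. In a spanning tree of the component, the median of their three ends has three edge-disjoint paths to $J$. Two edges can neither split $J$ nor separate this median from $J$. So the median belongs to $J$, a contradiction.

(ii) Identify each class to one node, weighted by its size. Any two nodes are separated by at most two edges. The quotient thus contains no subdivision of the complete graph on four vertices, so its treewidth is at most two. A weighted graph of treewidth at most two has at most three nodes whose removal leaves components of at most half the total weight (Cygan et al. 2015, Chapter 7). ∎

Fix a class $J$ with $|J|\ge2$, and call its blocks *junctions*. Its *core* $Z$ consists of $J$ and the following *corridors*:

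- each edge of $\Gamma'$ between two junctions;
- for each component $Q$ of $\Gamma'-J$ adjacent to two distinct junctions, its two edges to $J$ joined by a shortest path in $Q$.

The *length* $\ell$ of a corridor is its number of inner blocks.

By Menger's theorem, any two junctions are joined by three edge-disjoint paths in $\Gamma'$. Each component $Q$ is crossed by at most one of them, so the paths can be moved into $Z$. Thus $Z$ is a subdivision of a loopless 3-edge-connected multigraph. Every junction has at least three neighbors in $Z$, and deleting a corridor leaves a connected graph without bridges.

Choose one longest corridor and call it *closed*. The others are *open*.

Finally, attach the rest of $\Gamma'$ to $Z$ by *branch trees*. In a component $Q$ with a corridor, take a breadth-first forest grown from the inner blocks of that corridor. In any other component, take a breadth-first tree grown from its only adjacent junction. Each block now has a *root* in $Z$, and each block of $Z$ is its own root.

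### Sidings

An *end* is a pair $(e,u)$ of a corridor and one of its two junctions. Two sets in a rooted tree are *incomparable* if they are disjoint and neither contains an ancestor of a member of the other.

**Lemma 10.** *Let $\sigma\ge1$ be an integer. Every end $(e,u)$ of an open corridor of length at least $2\sigma$ has a* siding*: a tree in $Z$, rooted at $u$, that*

- *has at most $19\sigma$ blocks and contains no inner block of $e$, and*
- *contains incomparable sets $X,Y$ of at least $\sigma/12$ blocks each.*

*Call the siding together with the inner blocks of $e$ the* region *of the end. These regions can be colored with $O(d)$ colors so that regions of one color are disjoint.*

*Proof.* Call a corridor, open or closed, *long* if its length is at least $2\sigma$. At each of its ends, the first $\sigma$ inner blocks form a *stub*. All stubs are disjoint. Let $Z_\sigma$ be $Z$ without the inner blocks of long corridors. Distances below are measured in $Z_\sigma$.

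A junction is *dense* if at least four stubs are attached within distance $2\sigma$ of it, and *sparse* otherwise. We use separate colors for the two cases.

*Case A: $u$ is dense.* Choose a maximal set of dense junctions at pairwise distances above $4\sigma$, and grow a breadth-first forest of depth $4\sigma$ from them in $Z_\sigma$. The forest contains all dense junctions. Each tree contains the ball of radius $2\sigma$ around its root, so at least four stubs are attached to it.

From each tree, repeatedly cut a minimal rooted subtree with at least four attached stubs. Join the final remainder to an adjacent piece. We obtain disjoint trees of diameter at most $8\sigma$, each with between $4$ and $4d+3$ stubs.

The piece containing $u$ has two stubs $X,Y$ that do not belong to $e$. Joining them to $u$ within the piece gives a siding of at most $18\sigma+1$ blocks. The region meets one piece and at most three long corridors. Each long corridor is met only by regions from the at most two pieces containing its junctions. So the region meets $O(d)$ other regions of Case A, and greedy coloring suffices.

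*Case B: $u$ is sparse.* If $\sigma<12$, take $u$ and two of its neighbors outside $e$, one as $X$ and one as $Y$.

Otherwise, run a breadth-first search from $u$ in $Z$ with $e$ deleted, and keep the first $\sigma$ blocks. There are enough blocks, because the closed corridor is at least as long as $e$. Two consecutive complete levels cannot both be single blocks, since the edge between them would be a bridge. Hence the tree has depth at most $2\sigma/3$.

Descend from $u$ to a leaf, always entering a largest child subtree. The subtrees hanging off this path are pairwise incomparable and contain at least $\sigma/3-1\ge\sigma/4$ blocks in total. If one of them has at least $\sigma/12$ blocks, take it as $X$ and the subtree of its sibling on the path as $Y$. If none has, add them to $X$ until it reaches $\sigma/12$ blocks. Then $|X|<\sigma/6$, and the remaining subtrees form $Y$.

This siding is too small to pass through a long corridor. Its blocks in $Z_\sigma$ thus lie within distance $\sigma$ of $u$. Every long corridor met by the region has a stub attached within that distance.

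Two regions of Case B that share a block of $Z_\sigma$ have junctions within distance $2\sigma$. By sparseness, a region has at most three such partners. Also by sparseness, a region meets at most three long corridors, and a long corridor is met by at most six regions of Case B, three from each end. So $O(1)$ colors suffice. ∎

### Shunting

A *slot* is an imaginary robot whose motion a real robot can follow. A *bundle* is a set of $K$ slots. Between maneuvers the slots rest on fixed, distinct *home* vertices. We place at most two bundles in each block of $Z$, as follows.

The *stations* are the junctions and the inner blocks of corridors of length one. Each station holds two bundles.

For an open corridor of length $\ell\ge2$, let $m$ be the largest power of two with $m\le\min(\ell/2,T)$. At either end, each of the first $m$ inner blocks holds a *through bundle* and an *access bundle*. The *zone* of the end consists of its first $\min(\ell,4m)$ inner blocks. If $\ell<4T$, then $\ell<4m$ and the zone is the whole corridor. Otherwise the zone has $4T$ blocks.

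In all maneuvers below, the motion of the slots is fixed in advance. The motion of a robot depends only on the slots it uses and on the vertex where it appears or disappears.

**Lemma 11.** *There is a* transfer phase *of duration $O(d^2K^3\beta)$ that returns all slots to their homes. For each junction $z$ and each neighbor $y$ of $z$ in $Z$, it offers the following collision-free opportunities in any prescribed order:*

- *for each ordered pair of slots in $z\cup y$, a robot in the first may change to the second if that is empty;*
- *for each such slot, a robot may appear at any vertex of $z\cup y$ and enter it if it is empty;*
- *for each such slot, its robot may leave it and disappear at any vertex of $z\cup y$.*

*Proof.* Choose two further neighbors $X,Y$ of $z$, and lift the star on these four blocks, rooted in $z$. Rearrange its at most $8K$ slots onto the deepest vertices of $X$, and list them by increasing depth.

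To *expose* a slot, move its predecessors in the list, one at a time, to the deepest free vertices of $Y$. The path between this slot and any vertex of $z\cup y$ is then free, so a robot can enter or leave. Afterwards, undo these moves.

None of these slot moves touches $y$. A robot can therefore change slots by walking to $y$ while the first slot is exposed and waiting there until the second is exposed. At the end, undo the rearrangement.

There are $O(K^2)$ opportunities, each taking $O(K\beta)$ steps. Each star meets $O(d^2)$ others. Color the stars greedily and process one color at a time. ∎

**Lemma 12.** *Let $\sigma$ be a power of two. In total time $O(d\beta\sigma)$, every end with $m\ge\sigma$ can perform one of the following collision-free maneuvers. Inner blocks are numbered from that end.*

- ***Swap*** *(if $\sigma<m$): blocks $i$ and $\sigma+i$ exchange their slots, for $1\le i\le\sigma$.*
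- ***Crossing*** *(if $\sigma=m$ and $\ell<4T$): blocks $i$ and $\ell-m+i$ exchange their slots, for $1\le i\le m$.*
- ***Unloading*** *(if $\sigma=m$): every robot in an access slot of this end disappears at a zone vertex of its choice.*
- ***Loading*** *(if $\sigma=m$ and these access slots are empty): each of them can receive a robot appearing at any zone vertex.*

*Slots that are not exchanged return to their homes.*

*Proof.* We process the colors of Lemma 10 one at a time, so it suffices to treat one end in time $O(\beta\sigma)$.

Lift the tree formed by the siding and the first $\min(\ell,4\sigma)$ inner blocks, and cut it at the edge between these two parts. It has at most $23\sigma$ blocks and holds at most $46K\sigma$ slots. The lifted sets $X,Y$ are incomparable and have at least $50K\sigma$ vertices each.

Begin by rearranging the slots of the siding, within the siding, onto the deepest vertices of $X$. This motion is undone at the end. In between, every slot sent to $X$ or $Y$ takes the deepest free vertex there. By the depth order and incomparability, no slot placed earlier lies on its path.

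Order the homes in the corridor by block, and within a block by depth. A train that empties an initial segment of them in this order satisfies Lemma 7.

For a swap or a crossing, send the nearer group of slots to $X$ and the farther group to $Y$ by one train. A second train takes the nearer group, in reverse order, to the homes of the farther group, also in reverse order. A third train takes the farther group to the nearer homes in the same way. Lemma 7 applies to each train, and no other slot lies on their paths. The order within each group is preserved, so the blocks exchange their slots as required.

For unloading, send the access slots of this end to $Y$ and all other slots of the zone to $X$ by one train. The zone is now empty. The robots in $Y$ leave in a train, in the reverse order of their slots, with each empty slot leaving a gap. Each robot disappears at its chosen vertex, so Lemma 7 imposes no condition on these vertices. Then run the first train backwards.

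Loading is the time reversal of unloading.

Each maneuver consists of $O(1)$ trains and rearrangements in a tree with $O(\beta\sigma)$ vertices. ∎

### The Timetable of a Core

A *run* consists of rounds $t=1,\dots,8T$. Round $t$ begins with a transfer phase. Then, for each power of two $\sigma\le T$ dividing $t$:

1. If $t/\sigma$ is odd, all ends with $m>\sigma$ perform a swap at scale $\sigma$.
2. All corridors with $m=\sigma$ unload at both ends, perform one crossing if $\ell<4T$, and load at both ends.

Scale $\sigma$ occurs in $8T/\sigma$ rounds and so costs $O(d\beta T)$ steps in total. A run therefore lasts $O(T(d^2K^3\beta+d\beta\log N))$ steps.

At a given end, the rounds $jm+1,\dots,(j+1)m$ form a *period*. A bundle is *presented* when it is in the first inner block during a transfer phase.

**Lemma 13.** *In every period, each bundle at the end is presented exactly once.*

*Proof.* Let $\sigma\le m$ be a power of two, and consider $\sigma$ consecutive rounds following a multiple of $\sigma$. We claim that, up to the last of their transfer phases, the bundles of the first $\sigma$ blocks are each presented once and no other bundle of this end changes its block.

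This is clear for $\sigma=1$. For $2\sigma\le m$, the first $\sigma$ rounds present the first half of the bundles. The swap at scale $\sigma$ then brings the second half forward, and the next $\sigma$ rounds present it. Taking $\sigma=m$ proves the lemma. ∎

A car is a bundle during a specified time interval, and its seats are the slots of the bundle. There are four kinds.

- The *station car* $(z,t)$ is bundle number $t\bmod2$ of station $z$, from transfer phase $t$ to transfer phase $t+1$.
- A *through car*, in a corridor with $\ell<4T$, is a through bundle from one presentation to its next. The latter occurs at the opposite end in the following period.
- An *exit car* is an access bundle from a presentation to the next unloading.
- An *entry car* is an access bundle from a loading to its next presentation.

In transfer phase $t$, a robot in $(z,t-1)$ must do one of three things. It disappears in $z$, or changes to $(z',t)$ for an adjacent station $z'$, or changes to a through or exit car presented next to $z$. A robot whose through or entry car ends next to $z$ changes to $(z,t)$. A robot may also appear in $z$ and enter $(z,t)$.

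We order the opportunities of Lemma 11 so that a presented bundle is emptied before it is refilled. All robots then leave a car before its bundle is used for another car. Robots with distinct seats thus never occupy the same slot.

To connect the branch trees, declare each root *inbound* or *outbound*. A trip is *eligible* if it starts in a tree with an inbound root and ends in a tree with an outbound root, both at block depth at most $T$. An itinerary for such a trip has three parts:

1. The robot follows its lifted branch tree without stopping until it reaches the root block. It is timed to arrive exactly when it is due to appear in the run.
2. It rides a sequence of cars, following the rules above.
3. It disappears from the run at the vertex where the branch path to its destination leaves the root block, and follows that path without stopping.

The first or third part is empty if the trip starts or ends in a root block. We add $O(\beta T)$ steps before and after the run for these two parts.

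Robots in one branch all move in the same direction. They pass its attachment vertex at distinct times, because they do not collide in the core. As in Lemma 7, they do not collide in the branch. We have therefore defined a timetable.

Now number the blocks in binary. For each bit position and each bit value, declare inbound the roots having that value at that position, and perform $6\beta$ runs. The concatenation of all these runs is the *core timetable*.

### Theoretical Analysis

**Proposition 14.** *The core timetable carries the trips whose traces lie in $\Gamma'$, meet $J$, avoid both junctions of the closed corridor, and begin and end in blocks with different roots.*

*Proof.* Let $p$ and $p'$ be the first and last junctions of such a trace. Between them, replace each passage through a component of $\Gamma'-J$ by its corridor. This gives a path $P$ in $Z$ with at most $T$ blocks. It has the same junctions as the trace and uses only open corridors, each of length less than $T$.

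The first block of the trace has depth at most $T$ in its branch tree. Its root is $p$, unless it lies in a component $Q$ with a corridor. In that case the corridor is open, and the trace leaves $Q$ through the inner block next to $p$. That inner block and the root are both within distance $T-1$ of the first block inside $Q$. Since the corridor is a shortest path in $Q$, the root is among the first $2T$ inner blocks from $p$. It thus lies in the zone at $p$, or is a station adjacent to $p$. The symmetric statements hold at $p'$.

The two roots differ in some bit, so the trip is eligible in some group of $6\beta$ runs. Choose one of these runs uniformly, and independently choose $t$ uniformly from $\{T+1,\dots,2T\}$.

The robot enters car $(p,t)$ either directly, or from the adjacent station car of round $t-1$, or from the entry car presented in round $t$. The last option exists because $t>m$. It then follows $P$ without waiting and leaves from $p'$ in the corresponding way. A corridor of length $\ell\ge2$ takes at most $2m\le\ell$ rounds. Hence the robot reaches $p'$ by round $3T$ and leaves the run by round $5T$.

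By Lemma 13, robots entering a corridor at one end in different rounds leave the other end in different rounds. So at each position of the itinerary, different values of $t$ give different cars.

A given car can occur at no more than three positions: before $P$, on $P$, and after $P$. It can occur only if the trace contains the car's junction or one of the two junctions of its corridor. At most $2\beta T$ traces do so. The expected use of the car is thus at most
$$2\beta T\cdot\frac3T\cdot\frac1{6\beta}=1.\qquad∎$$

**Theorem 15.** *There is an absolute constant $c$ such that, with $M=N^c$, every roadmap has a $\lambda$-universal family with $\lambda=(\Delta\log N)^{O(1)}$. For bounded $\Delta$, one has $\lambda=O(\log^9N)$.*

*Proof.* Starting with the components of $\Gamma$, remove the classes given by Lemma 9(ii) and recurse on the remaining components. There are at most $q$ levels, and the graphs $\Gamma'$ of one level are disjoint. Every trace lies in some $\Gamma'$ and meets one of its chosen classes $J$. Assign its trip to one such pair $(\Gamma',J)$.

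For this pair we concatenate the following timetables. If $|J|=1$, only the first kind is needed.

1. Let $z$ be the only block of $J$ or a junction of the closed corridor. Apply Lemma 8 to a lifted breadth-first tree of $\Gamma'$ grown from $z$, with $C=\beta T$ and $D=3\beta T$. This carries the trips whose traces contain $z$.
2. Apply Lemma 8 to the lifted branch trees, including their root blocks, with $C=2\beta T$ and $D=3\beta T$. This carries the remaining trips whose two roots coincide. Indeed, their depths are at most $T$, as in Proposition 14. Also, each trace with a given root contains that root or a junction of its corridor.
3. The core timetable carries all other assigned trips.

Run the graphs of one level in parallel, and run the chosen classes and the levels in sequence. The result is $U_T$. Its construction does not refer to the trips.

Since $\beta\le N$ and $T<2N$, and we may assume $\Delta=O(N)$, the number of cars is $O(N^6)$ whatever the value of $K$. We can therefore fix $M=N^c$.

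Then $K=O(\log N)$, $\beta=O(\Delta\log N)$ and $d=O(\Delta^2\log N)$. The duration is dominated by $O(\beta\log^2N)$ consecutive runs of $O(d^2K^3\beta T)$ steps each. Padding with idle steps gives the stated $\lambda$. ∎

### Complexity

Blocks, classes, sidings, colorings and rearrangements are computable in polynomial time. The classes of Lemma 9(ii) can be found by trying all triples. With fixed tie-breaking, every robot derives the same timetables from the roadmap.

An itinerary in a forest timetable uses one car. In a run, the permitted changes form an acyclic graph on the cars, so a cheapest itinerary is a shortest path. Step 4 examines $O(\log^2N)$ copies. Combining Theorems 6 and 15 gives our main result.

**Theorem 16.** *On every valid roadmap, and for tasks with vacant destinations, TRAM is a complete, deterministic token-passing method that takes time polynomial in $N$ per task. It satisfies (a)–(d) of Theorem 6 with $\alpha=(\Delta\log N)^{O(1)}$, which is $O(\log^{10}N)$ for bounded degree.*

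On grid maps with parking bays, the central planner can even be allowed to leave the roadmap.

**Corollary 17.** *Let the workspace be a union of unit grid cells, with the 4-connected grid as a valid roadmap and endpoints of degree one. Let the robots be discs of fixed radius $0<r\le\sqrt2/4$ with unit maximum speed. Then (a)–(c) hold with $\alpha=O(\log^{10}N)$ against arbitrary collision-free continuous motions.*

*Proof.* Collision-free grid motions keep the centers at least $\sqrt2/2$ apart, so the discs can execute TRAM. It remains to replace Proposition 2.

Suppose that a continuous plan completes some tasks of distinct robots by time $T\ge1$. The closed cells touched by one center are free and form a 4-connected set of $O(T)$ cells. This set contains a route, because endpoints have degree one.

A robot whose center touches a cell stays within distance one of it for a unit of time during $[0,T+1]$. Only $O(1)$ discs fit there at once. So each cell is touched by $O(T)$ robots, and the tasks are $O(T)$-routable. ∎

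## Lower Bound

The next argument adapts the method of nested random subproblems from on-line routing (Bartal and Leonardi 1999).

**Theorem 18.** *There are arbitrarily large valid roadmaps, of maximum degree four and with endpoints of degree one, on which every token-passing method has makespan ratio $\Omega(\log N)$. This holds in expectation for randomized methods, with all tasks issued at time $0$.*

*Proof.* Let $w=2^h$. For each $y\in\{0,1\}^h$, take a *row*: a path with columns $0,\dots,w$. A *comb* is a path of $w$ road vertices, each with a pendant endpoint.

For $1\le j\le h$ and each pair of rows differing only in bit $j$, add combs of *level* $j$. There is a source comb at each column that is an odd multiple of $2^{j-1}$, and a sink comb at each odd multiple of $2^j$. The first vertex of a comb is joined to both rows at its column. The roadmap is valid, has maximum degree four, and has $N=\Theta(w^3)$ vertices. Place robots on all source endpoints.

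Choose a uniformly random row edge $e^*$, in a row $y^*$. Let $I_j$ be the dyadic interval of length $2^j$ containing it. Let $Y_j$ be the set of $2^j$ rows that agree with $y^*$ in all bits above $j$.

Present the tasks in stages $j=h,\dots,1$. In stage $j$, take each of the $2^{j-1}$ pairs in $Y_j$ that differ only in bit $j$. Send the $w$ robots of its source comb at the midpoint of $I_j$ to its level-$j$ sink comb at an end of $I_j$.

Off-line, each such group uses the row of its pair that differs from $y^*$ in bit $j$. These rows are all distinct. The groups thus move as disjoint trains and finish in time $O(w)$.

Now fix the random bits of a token-passing method. Combs strictly inside $I_j$ have level at most $j$. A robot of stage $j$ therefore uses only rows of $Y_j$ until it first reaches an end column of $I_j$. By then it has traversed at least $2^{j-1}$ of the $4^j$ row edges in $Y_j\times I_j$.

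The trajectories of stage $j$ are determined by $(Y_j,I_j)$. Conditioned on this pair, $e^*$ is uniform among those $4^j$ edges. The expected number of stage-$j$ robots that cross $e^*$ is thus at least
$$w\,2^{j-1}\cdot 2^{j-1}/4^j=w/4 .$$
At most one robot crosses an edge in each step, so the expected makespan is at least $hw/4$. Averaging over the random bits, some fixed choice of $e^*$ gives ratio $\Omega(h)=\Omega(\log N)$. ∎

## Conclusion

On valid roadmaps of bounded degree with vacant destinations, robots that plan one at a time and never replan can stay within a polylogarithmic factor of the best legal joint plan. A logarithmic loss is unavoidable. The upper bound needs only a timetable derived from the map and a token that records booked seats.

The constants of TRAM are large, and we do not claim that it outperforms best response at practical sizes. Our bound on the sum of arrival times applies to tasks issued together, and we claim no ratio for the sum of task durations when issue times differ. The exact exponent of the logarithm remains to be determined, as do the cases of unbounded degree, heterogeneous robots and arbitrary continuous workspaces.
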